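# A Short Proof of the Subadditive Extension Theorem for Mixed-Integer Linear Programs with a Single Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a mixed-integer linear program (MILP) in nonnegative variables whose only constraint is an equation with rational coefficients of both signs. Suppose that the equation involves a continuous variable and that the optimal value is zero when the right-hand side is zero. Güzelsoy and Ralphs proved that the *value function* of such a program is the *maximal subadditive extension* of its restriction to the interval between the smallest and the largest coefficient. We give a proof in a few lines, by splitting a feasible solution into as few pieces as possible subject to a one-sided bound on each piece. We also give short, self-contained proofs that the value function is determined by at most two slopes and finitely many break points, and that it can be evaluated from these data by a finite search.

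## 1 Introduction

The subject of this paper is the value function $z$ of a mixed-integer linear program (MILP) with nonnegative variables and one equality constraint $ax=d$. We assume that $a$ is rational and has entries of both signs, that some continuous variable has a nonzero coefficient, and that $z(0)=0$. In this setting, the main theorem of Güzelsoy and Ralphs [2008, Theorem 15] recovers all of $z$ from its values on $[\min_i a_i,\max_i a_i]$. For $d>h=\max_i a_i$, it says that $z(d)$ is the infimum of $\sum_j z(\rho_j)$ over all ways of writing $d$ as a sum of numbers $\rho_j\in[0,h]$. The difficulty is that the $\rho_j$ must be nonnegative, although good solutions may need variables with negative coefficients.

The original proof shows that the extension is feasible for the subadditive dual. It uses weak duality, a theorem of Bruckner [1960], a recursive construction of the extension, and a case analysis for arguments of opposite signs. It also uses an attainment lemma based on lower semicontinuity, which is derived from a formula of Blair [1995]. Our proof needs none of these. We write a feasible solution as a sum of as few pieces as possible, each contributing at most $h$ to the constraint. Any two pieces then contribute more than $h$ together, so every piece contributes a positive amount. The full proof is in Section 4 and depends only on the preliminaries in Section 2. Sections 3 and 5 prove the accompanying results on slopes, break points and evaluation. No result from the integer programming literature is assumed.

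Decomposing solutions to obtain recursions for a value function goes back at least to Gilmore and Gomory [1966], who treated knapsack problems with nonnegative coefficients. Blair and Jeroslow [1977, 1982] and Blair [1995] developed the general theory of value functions, and Ralphs and Hassanzadeh [2014] described the MILP value function as a minimum of translates of a single linear programming value function. For one equation with coefficients of both signs, Dash et al. [2010] characterized the facets of the associated master polyhedron by conditions of subadditive type. For pure integer programs, Eisenbrand and Weismantel [2017] handled mixed signs by reordering the unit steps of a solution with the Steinitz lemma, and Jansen and Rohwedder [2018] split solutions into nearly equal halves.

The closest antecedent of our argument is in Güzelsoy and Ralphs [2008] itself. The proof of their Theorem 11 shortens a list of numbers in $[0,h]$ by merging two whose sum is at most $h$, a step also familiar from bin packing. Our observation is that, when this step is applied to pieces of a solution and no lower bound is imposed, it produces nonnegativity and so proves the main theorem. Only the proofs below are offered as new.

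## 2 The Value Function

Let $a\in\mathbb{Q}^n$, $c\in\mathbb{R}^n$ and $X=\mathbb{Z}^r_+\times\mathbb{R}^{n-r}_+$. The sets $I=\{1,\dots,r\}$ and $C=\{r+1,\dots,n\}$ index the integer and the continuous variables, and we write $x=(x_I,x_C)$. For $d\in\mathbb{R}$, put

$$\mathcal{S}(d)=\{x\in X\mid ax=d\},\qquad z(d)=\inf_{x\in\mathcal{S}(d)}cx. \tag{1}$$

We never need this infimum to be attained.

Throughout, we make the same assumptions as Güzelsoy and Ralphs [2008]: $z(0)=0$, the vector $a$ has both a positive and a negative entry, and $a_t\neq0$ for some $t\in C$. These make $z$ finite everywhere. Indeed, we obtain a point of $\mathcal{S}(d)$ by giving a large integer value to a variable whose coefficient has sign opposite to that of $a_t$, and then solving for $x_t$. Moreover, if $x'\in\mathcal{S}(-d)$ is fixed, then $z(0)=0$ gives $cx\ge -cx'$ for all $x\in\mathcal{S}(d)$.

Since $X$ is closed under addition, $z$ is *subadditive*:

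$$z(d+d')\le z(d)+z(d')\qquad\forall d,d'\in\mathbb{R}. \tag{2}$$

Replacing $a$ by $-a$ preserves the assumptions and turns $z(d)$ into $z(-d)$. Hence each statement about $\mathbb{R}_+$ has a mirror image on $\mathbb{R}_-$ that needs no separate proof.

## 3 Structure of the Value Function

This section describes $z$ on bounded intervals. It is not used in the proof of the main theorem.

Let $F_U(d)=\inf\{cx\mid x\in\mathcal{S}(d),\ x_I=0\}$, with $\inf\emptyset=\infty$. Then $z\le F_U$ and $F_U(0)=0$. Setting $\eta^C=F_U(1)$ and $\zeta^C=-F_U(-1)$, we get by scaling

$$F_U(d)=\begin{cases}\eta^C d&\text{if } d>0,\\ \zeta^C d&\text{if } d<0.\end{cases} \tag{3}$$

We may have $\eta^C=\infty$ or $\zeta^C=-\infty$, but not both.

Because $a$ is rational, we can fix $\delta>0$ such that every $a_i$ lies in $\delta\mathbb{Z}$. The next result is a local, one-row form of the description of $z$ by translates of $F_U$ (compare Blair [1995] and Ralphs and Hassanzadeh [2014]).

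**Proposition 1** *Let $u<v$ be consecutive points of $\delta\mathbb{Z}$. For every $d\in[u,v]$,*

$$z(d)=\min\{z(u)+F_U(d-u),\ z(v)+F_U(d-v)\}. \tag{4}$$

**Proof.** Both terms are at least $z(d)$, by (2) and $z\le F_U$. Conversely, let $x\in\mathcal{S}(d)$ and $y=(0,x_C)$. As $\lambda$ runs from $0$ to $1$, the number $a(x-\lambda y)$ moves continuously from $d\in[u,v]$ to a point of $\delta\mathbb{Z}$. For some $\lambda\in[0,1]$ it therefore equals a point $w\in\{u,v\}$, and then

$$cx=c(x-\lambda y)+c(\lambda y)\ge z(w)+F_U(d-w).$$

Taking the infimum over $x$ gives (4). □

**Corollary 2**

*(i) On the open interval between consecutive points of $\delta\mathbb{Z}$, the function $z$ is concave and has at most two linear segments, each with slope $\eta^C$ or $\zeta^C$.*

*(ii) (Meyer [1975]) The function $z$ is lower semicontinuous.*

*(iii) If $\eta^C$ is finite, then $z$ is right-continuous. If $\zeta^C$ is finite, then $z$ is left-continuous. If only one of them is finite, then $z$ is continuous only when it is linear on $\mathbb{R}$.*

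**Proof.**

(i) On $(u,v)$, each term of (4) is either identically $\infty$ or affine with one of these slopes.

(ii) By (3), $F_U$ is lower semicontinuous. By (4), so is the restriction of $z$ to each closed interval $[u,v]$, and hence so is $z$.

(iii) If $\eta^C$ is finite, then $z(d+\epsilon)\le z(d)+\eta^C\epsilon$ for $\epsilon>0$. Together with (ii), this gives right-continuity. The second claim is symmetric. For the third, a continuous piecewise linear function with only one slope and with $z(0)=0$ is linear. □

The linear case in (iii) does occur, and it is an exception to the continuity criterion as stated in Güzelsoy and Ralphs [2008, Theorem 9]. For $a=c=(1,-1)$ and $r=1$, we have $z(d)=d$ although $\eta^C=\infty$.

**Example 1** Let $z$ be the value function of

$$\begin{array}{ll}\min & x_1+x_2+4x_3+4x_4\\ \text{s.t.} & 5x_1-3x_2+x_3-x_4=d,\\ & x_1,x_2\in\mathbb{Z}_+,\ x_3,x_4\in\mathbb{R}_+.\end{array} \tag{5}$$

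Here $F_U(d)=4|d|$, and we can take $\delta=1$. The values of $z$ at $0,1,\dots,5$ are $0,4,2,6,4,1$. By Proposition 1,

$$z(d)=\min\{4d,\ 2+4|d-2|,\ 4+4|d-4|,\ 1+4|d-5|\}\qquad\forall d\in[0,5].$$

□

## 4 Maximal Subadditive Extension

For $h>0$, an *$h$-partition* of $d$ is a finite list of numbers in $[0,h]$, repetitions allowed, whose sum is $d$. Let $f$ be subadditive on $[0,h]$. Its *maximal subadditive extension* to $\mathbb{R}_+$ (Bruckner [1960]) agrees with $f$ on $[0,h]$, and at $d>h$ it takes the value

$$\inf\Big\{\sum_{j}f(\rho_j)\ \Big|\ (\rho_j)\text{ is an } h\text{-partition of } d\Big\}. \tag{6}$$

The extension from $[-h,0]$ to $\mathbb{R}_-$ is defined symmetrically. We can now prove the main theorem.

**Theorem 3** *(Güzelsoy and Ralphs [2008, Theorem 15]) Put $d_r=\max_i a_i$ and $d_l=\min_i a_i$. On $\mathbb{R}_+$, let $F$ be the maximal subadditive extension of $z$ from $[0,d_r]$. On $\mathbb{R}_-$, let it be that of $z$ from $[d_l,0]$. Under the assumptions of Section 2, $z=F$.*

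**Proof.** The two functions agree on $[d_l,d_r]$ by definition. By symmetry, it suffices to consider $d>d_r$.

$z\le F$: By (2), $z(d)\le\sum_j z(\rho_j)$ for every $d_r$-partition $(\rho_j)$ of $d$.

$z\ge F$: Let $x\in\mathcal{S}(d)$. Cutting $(x_I,0)$ into unit vectors and $(0,x_C)$ into sufficiently many equal parts, we can write

$$x=x^1+\dots+x^k,\qquad\text{with } x^j\in X\text{ and } ax^j\le d_r\text{ for all } j. \tag{7}$$

Among all representations of the form (7), choose one with $k$ smallest. Since $d>d_r$, we have $k\ge2$. No two pieces can be replaced by their sum, so

$$ax^i+ax^j>d_r\qquad\text{whenever } i\ne j. \tag{8}$$

Thus $ax^i>d_r-ax^j\ge0$ for every $i$, where $j$ is any other index. Hence $ax^1,\dots,ax^k$ is a $d_r$-partition of $d$, and

$$cx=\sum_j cx^j\ \ge\ \sum_j z(ax^j)\ \ge\ F(d). \tag{9}$$

Taking the infimum over $x$ gives $z(d)\ge F(d)$. □

The word "maximal" is justified here without Bruckner's theorem. The extension is subadditive because it equals $z$, and any subadditive extension of the same values is bounded above by every sum in (6).

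The proof does not use the rationality of $a$. It also remains valid when $d_r$ is replaced by any $h>0$ with $h\ge a_i$ for all $i\in I$, and similarly for $d_l$. Thus only the coefficients of the integer variables need to lie in the initial interval.

**Example 2** In (5) we have $d_r=5$. The unit vectors making up $x=(3,2,0,0)\in\mathcal{S}(9)$ contribute $5,5,5,-3,-3$ to the constraint. A shortest representation (7) is $x=(1,0,0,0)+(2,2,0,0)$. It yields the partition $9=5+4$, and indeed $cx=5=z(5)+z(4)$. □

A *break point* of $z$ is a point that has no neighborhood on which $z$ is affine. Combining Theorem 3 with Section 3 gives a finite description of the value function.

**Corollary 4** *Let $B$ consist of $d_l$, $d_r$ and the break points between them. Then $B$ is finite, and $z$ is determined on all of $\mathbb{R}$ by $\eta^C$, $\zeta^C$ and the pairs $(p,z(p))$ with $p\in B$.*

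**Proof.** By Corollary 2(i), $B$ is finite, and $z$ is affine with slope $\eta^C$ or $\zeta^C$ between consecutive points $p<q$ of $B$. By Corollary 2(iii), on $(p,q)$ it equals $z(p)+F_U(d-p)$ in the first case and $z(q)+F_U(d-q)$ in the second. Both expressions are upper bounds on $z(d)$, so $z(d)$ is their minimum. This determines $z$ on $[d_l,d_r]$, and Theorem 3 determines it elsewhere. □

## 5 Evaluating the Value Function

It remains to reduce the infimum in (6) to a minimum over finitely many partitions. We treat $d>d_r$, the case $d<d_l$ being symmetric.

**Definitions**

- For $d>d_r$, let $k_d$ be the largest integer strictly smaller than $2d/d_r$.
- Let $\Psi$ consist of $0$, $d_r$ and those points of $(0,d_r)$ that have no neighborhood on which $z$ is concave.

By Corollary 2(i), $\Psi$ is a finite subset of $\delta\mathbb{Z}$. Its members in $(0,d_r)$ are the points where $z$ jumps or its slope increases, so $\Psi$ is the set of *lower break points* of Güzelsoy and Ralphs [2008].

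The next theorem combines their Theorem 17 and Corollary 18 with the attainment of the infimum. As in their proofs, we shift an amount from one member of a partition to another. An extremal choice replaces their case analysis.

**Theorem 5** *Every $d>d_r$ has a $d_r$-partition $\rho_1,\dots,\rho_{k_d}$ such that $z(d)=\sum_j z(\rho_j)$ and $\rho_j\in\Psi$ for all but at most one index $j$.*

**Proof.** Summing (8) over the pairs $(1,2),(2,3),\dots,(k,1)$ gives $2d>kd_r$, so $k\le k_d$. We may pad the partition in (9) with zeros, since $z(0)=0$. Hence $z(d)$ is the infimum of $\sum_j z(\rho_j)$ over the compact set

$$\Big\{\rho\in[0,d_r]^{k_d}\ \Big|\ \sum_j\rho_j=d\Big\}.$$

By Corollary 2(ii), the minimizers form a nonempty compact set. Choose a minimizer $\rho$ for which $\sum_j\rho_j^2$ is largest.

Suppose that two members, say $\rho_1\ge\rho_2$, lie outside $\Psi$. Both are in $(0,d_r)$, so replacing them by $\rho_1+\epsilon$ and $\rho_2-\epsilon$ gives another partition when $|\epsilon|$ is small. The function

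$$\epsilon\mapsto z(\rho_1+\epsilon)+z(\rho_2-\epsilon)$$

is concave near $0$ and has a local minimum at $0$, so it is constant near $0$. A small $\epsilon>0$ then gives a minimizer with a larger sum of squares, which is a contradiction. □

To compute $z(d)$, it is therefore enough to choose $k_d-1$ members from $\Psi$ in all possible ways, keeping the choices for which the remaining member lies in $[0,d_r]$. There are at most $\binom{|\Psi|+k_d-2}{k_d-1}$ candidates.

In particular, if $z$ is concave on $[0,d_r]$, then $\Psi=\{0,d_r\}$. We obtain $z(d)=m\,z(d_r)+z(d-md_r)$ with $m=\lfloor d/d_r\rfloor$, which is Theorem 16 of Güzelsoy and Ralphs [2008].

**Example 3** For (5), the formula in Example 1 gives $\Psi=\{0,2,4,5\}$. For $d=\frac{13}{2}$ we have $k_d=2$, and so

$$z\left(\tfrac{13}{2}\right)=\min\left\{z(2)+z\left(\tfrac92\right),\ z(4)+z\left(\tfrac52\right),\ z(5)+z\left(\tfrac32\right)\right\}=\min\{5,8,5\}=5.$$

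□

## 6 Conclusion

We have derived the subadditive extension theorem for a single-constraint MILP from one extremal choice, namely a representation of a feasible solution by the fewest pieces that satisfy an upper bound. The resulting inequality (8) gives both the signs of the contributions and a bound on the number of pieces. Rationality is used only for the description by break points and for the finite search. The step from (8) to positivity relies on the total order of the real line, so the argument does not carry over as it stands to programs with several constraints.

## References

C.E. Blair. A closed-form representation of mixed-integer program value functions. *Mathematical Programming*, 71:127–136, 1995.

C.E. Blair and R.G. Jeroslow. The value function of a mixed integer program: I. *Discrete Mathematics*, 19:121–138, 1977.

C.E. Blair and R.G. Jeroslow. The value function of an integer program. *Mathematical Programming*, 23:237–273, 1982.

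A. Bruckner. Minimal superadditive extensions of superadditive functions. *Pacific Journal of Mathematics*, 10:1155–1162, 1960.

S. Dash, R. Fukasawa, and O. Günlük. On a generalization of the master cyclic group polyhedron. *Mathematical Programming*, 125(1):1–30, 2010.

F. Eisenbrand and R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. arXiv:1707.00481, 2017.

P.C. Gilmore and R.E. Gomory. The theory and computation of knapsack functions. *Operations Research*, 14:1045–1074, 1966.

M. Güzelsoy and T.K. Ralphs. The value function of a mixed-integer linear program with a single constraint. Technical report, COR@L Laboratory, Lehigh University, 2008.

K. Jansen and L. Rohwedder. On integer programming, discrepancy, and convolution. arXiv:1803.04744, 2018.

R.R. Meyer. Integer and mixed-integer programming models: General properties. *Journal of Optimization Theory and Applications*, 16(3/4):191–206, 1975.

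T.K. Ralphs and A. Hassanzadeh. On the value function of a mixed integer linear optimization problem and an algorithm for its construction. Technical Report 14T-004, COR@L Laboratory, Lehigh University, 2014.
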